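# Exact Effects of Variance Imbalance on K-Means in Open-World Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In open-world semi-supervised learning, seen classes tend to be embedded more compactly than novel classes. Wang et al. (2024) modeled this by K-Means on two spherical Gaussians with imbalance rate $\gamma$ and separation rate $\alpha$. For $1<\gamma<2$, their theorem states that compressing the seen class lowers the novel-class accuracy if $1.5<\alpha<3$, and that both accuracies exceed $0.95$ if $\alpha>3$. We prove the first statement with no restriction on $\alpha$ or $\gamma$. We replace the second by a necessary and sufficient condition, valid for every $\gamma$ and every target accuracy above $1/2$. The main step shows that the optimal clustering is unique and stable for all parameters, which also gives a sample size linear in the dimension. Finally, we extend the monotonicity to unequal class sizes and to log-concave classes, and we exhibit a case in which it reverses.

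## I. Introduction

Open-world semi-supervised learning (open-world SSL) assigns unlabeled instances either to seen classes, which have labeled examples, or to novel classes, which have none. A common approach learns an embedding and then runs K-Means. Supervision compresses mainly the seen classes, so K-Means receives classes of unequal variance.

Wang et al. [1] analyzed this effect for two equally likely spherical Gaussians. The seen class has standard deviation $\sigma_1$, the novel class has $\sigma_2=\gamma\sigma_1$, and the means are $\alpha(\sigma_1+\sigma_2)$ apart. Their argument takes the K-Means centers to be close to the class means and verifies one inequality by simulation. It leaves out strongly overlapping classes and strongly compressed seen classes. Table I compares their Theorem 1 with our results, where $ACC_1$ and $ACC_2$ are the accuracies on the seen and novel class.

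**Table I. Comparison with Theorem 1 of [1].**

| | Wang et al. [1] | This paper |
|---|---|---|
| $ACC_2$ increases with $\sigma_1$ | $1<\gamma<2$, $1.5<\alpha<3$ | all $\gamma$, all $\alpha$ |
| Both accuracies exceed $1-\varepsilon$ | if $\varepsilon=0.05$, $1<\gamma<2$, $\alpha>3$ | if and only if $\alpha>\alpha_\varepsilon(\gamma)$ |
| Sample size in dimension $d$ | unspecified | $O(d+\log(1/\delta))$ |
| Class sizes | equal | unequal (Theorem 2) |
| Class shape | Gaussian | log-concave (Theorem 2) |

Our contributions are these:

- We show that the model of [1] always has a unique optimal clustering, and that the K-Means iteration reaches it from a natural start.
- We show that variance imbalance hurts the novel class at every separation, and we determine exactly how much separation a given accuracy requires. Both conclusions transfer to finite samples.
- We prove the monotonicity for Gaussian classes of arbitrary sizes, and for log-concave classes when $\alpha\ge1$ and the seen class holds at most 90% of the data. Some bound on that share is necessary.

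## II. Related Work

### A. Open-World Semi-Supervised Learning

ORCA [2] identified unequal intra-class variances as an obstacle and counteracted them during training. Sun et al. [3] studied how labels change a K-Means quality measure of spectral representations. The closest work is [1], from which we take the model and the question. We know of no later sharpening of its theorem.

### B. Optimal Two-Center Clustering

Optimal population centers are known as principal points [4]. The reduction of the two-center problem to minimizing $\mathrm{Var}|X-s|$ is classical in that literature. Uniqueness is known for log-concave densities on the line [5], [6] and for certain location mixtures [7]. Our mixtures have unequal scales and are generally not log-concave.

Under various conditions, principal points of spherical mixtures lie in the span of the means [8], [9]. The assertion $v=e$ in our Lemma 2 is a result of that type. We prove it directly because we also need the position of the boundary.

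### C. K-Means on Gaussian Mixtures

Chaudhuri et al. [10] allow unequal variances and arbitrary separation, but force the boundary through the overall mean. We reuse their observation that its normal turns toward the line of the means. The effect studied here comes from the displacement of the boundary, which their variant excludes. Exact population formulas for equal covariances appear in [11], [12]. Lu and Zhou [13] bound the overall error of Lloyd's algorithm for well-separated sub-Gaussian mixtures.

Pollard [14] gives a central limit theorem in fixed dimension, assuming a unique nondegenerate optimum. We prove these two properties for our model. Our passage to samples follows the scheme of population contraction and uniform deviation in [15]. Our comparison of optimizers in Theorem 2 is Topkis's argument [16].

## III. Preliminary

### A. Problem Definition

Let $Y\in\{1,2\}$ have probabilities $w_1,w_2>0$, and let $X=\boldsymbol\mu_Y+\sigma_Y\mathbf Z\in\mathbb R^d$. The noise $\mathbf Z$ is spherically symmetric and independent of $Y$. Its first coordinate $Z$ has variance one and a positive log-concave density $f$. We write $\psi(x)=\mathbb E|x+Z|$.

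The **standard model**, used in [1], has $w_1=w_2=1/2$ and Gaussian noise. There $\psi(x)=x(2\Phi(x)-1)+2\varphi(x)$, where $\Phi$ and $\varphi$ are the standard normal cdf and pdf.

Let $\Delta=\|\boldsymbol\mu_2-\boldsymbol\mu_1\|>0$. We translate so that $\mathbb EX=0$. Then $\boldsymbol\mu_j=\mu_je$ for a unit vector $e$, with $\mu_1=-w_2\Delta$ and $\mu_2=w_1\Delta$.

Two distinct centers $\theta_1,\theta_2$ induce a **partition** $(v,s)$, whose clusters are $\{v\cdot x\le s\}$ and $\{v\cdot x>s\}$, with $\|v\|=1$. We align clusters with classes by requiring $v\cdot e\ge0$. Then $ACC_j$ is the probability of cluster $j$ given $Y=j$.

A partition is **optimal** if it is induced by centers minimizing $\mathbb E\min_j\|X-\theta_j\|^2$. A **K-Means step** $\mathcal L$ maps a partition to the one induced by its two cluster means.

### B. Imbalance Rate and Separation Rate

Unless stated otherwise, $\sigma_1\le\sigma_2$. Following [1], the imbalance rate is $\gamma=\sigma_2/\sigma_1$ and the separation rate is $\alpha=\Delta/(\sigma_1+\sigma_2)$.

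## IV. Theoretical Results

### A. Gaussian Classes of Equal Size

Define
$$G(a,b,\gamma)=a-\gamma b-[\Phi(a)-\Phi(b)]\,[\psi(a)+\gamma\psi(b)].\tag{1}$$

**Theorem 1.** *In the standard model, the following hold for all $d\ge1$, $\alpha>0$ and $\gamma\ge1$.*

*(1) There is a unique optimal partition, and it has the form $(e,s^*)$ with $s^*\ge0$. Every fixed point of $\mathcal L$ that strictly separates the two means equals it. The iterates of $\mathcal L$ converge to it from every $(v,0)$ with $v\cdot e>0$. Below, $ACC_j$ refers to this partition.*

*(2) For fixed $\Delta$ and $\sigma_2$, $ACC_2$ is strictly increasing in $\sigma_1$ on all of $(0,\infty)$. For fixed $\alpha$, $ACC_2$ is strictly decreasing and $ACC_1$ is strictly increasing in $\gamma$.*

*(3) Let $0<\varepsilon<1/2$ and $z=\Phi^{-1}(1-\varepsilon)$. The equation $G(a,z,\gamma)=0$ has exactly one positive root $a_\varepsilon$. Both accuracies exceed $1-\varepsilon$ if and only if*
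$$\alpha>\alpha_\varepsilon(\gamma):=\frac{a_\varepsilon+\gamma z}{1+\gamma}.\tag{2}$$
*The threshold is strictly increasing in $\gamma$. With $\Lambda(y)=2z+\frac{y}{1-y}(z+\psi(z))$, it satisfies*
$$\frac{\gamma}{1+\gamma}\,\Lambda\big(\varepsilon-\Phi(-\gamma z)\big)\le\alpha_\varepsilon(\gamma)<\frac{\gamma}{1+\gamma}\,\Lambda(\varepsilon).\tag{3}$$

*(4) There is $C=C(\alpha,\gamma)$ with the following property. Let $0<\delta<1$ and draw $N\ge C(d+\log(1/\delta))$ independent samples. Cluster them in either of two ways:*

- *by any minimizer of the empirical K-Means cost;*
- *by at least $C\log N$ empirical K-Means steps, started from the hyperplane through the sample mean normal to the top principal direction.*

*With probability at least $1-\delta$, the fraction $\widehat{ACC}_j$ of class-$j$ samples placed in cluster $j$ satisfies*
$$|\widehat{ACC}_j-ACC_j|\le C\sqrt{\frac{d+\log(1/\delta)}{N}},\qquad j=1,2.\tag{4}$$

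**Interpretations.** The converged partition considered in [1] separates the means, so by the first point it is the partition studied here.

- Imbalance hurts the novel class at every separation, whether $\Delta$ or $\alpha$ is held fixed. In particular, $ACC_2<\Phi(\alpha)<ACC_1$ whenever $\gamma>1$.
- For $\varepsilon=0.05$ we have $\Lambda(\varepsilon)\approx3.46505$. When $\gamma\le2$, the condition $\alpha>3$ of [1] therefore relaxes to $\alpha\ge2.311$.
- The condition $\alpha>3$ remains sufficient up to $\gamma=6.45$ and is insufficient from $\gamma=6.46$ on. The smallest separation that works for every $\gamma$ is exactly $\Lambda(\varepsilon)$. Table II lists further values.
- By the fourth point, each strict inequality for accuracies in the second and third points also holds on samples, with probability at least $1-\delta$, once $N\ge C'(d+\log(1/\delta))$. The constant $C'$ depends on the parameters being compared but not on $d$.

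**Table II. Separation needed for 95% accuracy on both classes, rounded, from (2) and (3).**

| $\gamma$ | 1 | 2 | 4 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| $\alpha_{0.05}(\gamma)$ | 1.64 | 2.31 | 2.77 | 3.15 | 3.47 |

### B. Unequal Sizes and Non-Gaussian Classes

**Theorem 2.** *In the general model, fix $\Delta$, $\sigma_2$ and $w_1$, and let $\sigma_1'<\sigma_1''\le\sigma_2$. Choose any optimal partition for each of these two values, with accuracies $ACC_j'$ and $ACC_j''$.*

*(1) If the noise is Gaussian, then $ACC_2'<ACC_2''$ and $ACC_1'>ACC_1''$.*

*(2) The same holds for every positive log-concave $f$ if $w_1\le0.9$ and $\Delta\ge\sigma_2$.*

*(3) If $f$ is the Laplace density and $\Delta\ge\sqrt2\,\sigma_2$, then $ACC_2'>ACC_2''$ for all $w_1$ sufficiently close to $1$.*

**Interpretations.** The condition $\Delta\ge\sigma_2$ holds whenever $\alpha\ge1$. On the whole range of [1], the monotonicity therefore needs only log-concavity. The third point shows that the bound on $w_1$ cannot be dropped, although we do not claim that $0.9$ is optimal.

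## V. Proof

### A. Proof Skeleton

We express optimality and the K-Means step through one scalar function $H$. The main step shows that, in the standard model, $H$ has positive slope at every zero to the right of $\mu_1$. This gives uniqueness, justifies implicit differentiation, and makes $\mathcal L$ a local contraction. Four auxiliary lemmas are proved in Section V-G.

Let $T(x)=\int_x^\infty yf(y)\,dy>0$ and $\tau=T/f$. The function $\psi$ is even and convex, and
$$\psi'(x)=2\mathbb P(Z\le x)-1,\qquad\psi''=2f,\qquad\psi(x)-x\psi'(x)=2T(x).$$
For Gaussian noise, $\tau\equiv1$ and $\psi(0)=\psi''(0)=\sqrt{2/\pi}$.

Given $(v,s)$, put $D=\Delta\,v\cdot e$ and
$$a=\frac{s+w_2D}{\sigma_1},\qquad b=\frac{w_1D-s}{\sigma_2}.$$
Then $ACC_1=\mathbb P(Z\le a)$, $ACC_2=\mathbb P(Z\le b)$ and $\sigma_1a+\sigma_2b=D$. Since $\sigma_1\le\sigma_2$,
$$a\ge0\text{ and }D>0\quad\Longrightarrow\quad a+b>0.\tag{5}$$
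Define
$$A=\mathbb E|v\cdot X-s|=w_1\sigma_1\psi(a)+w_2\sigma_2\psi(b),\qquad u=\partial_sA=w_1\psi'(a)-w_2\psi'(b),$$
$$H=s-Au=w_1[\sigma_1a-A\psi'(a)]-w_2[\sigma_2b-A\psi'(b)].\tag{6}$$

**The objective.** Centers inducing $(v,s)$ have the form $y+(s\mp\ell)v$ with $y\perp v$ and $\ell>0$. Their cost is
$$\mathbb E\|X\|^2+\|y\|^2+(\ell-A)^2-F,\qquad F:=A^2-s^2.\tag{7}$$
The optimal partitions are therefore the maximizers of $F$. Maximizers exist, because $F(v,0)>0$ while the exponential tails of $f$ give $F\to0$ uniformly as $|s|\to\infty$. Note that $\partial_sF=-2H$.

**The K-Means step.** The clusters have masses $(1+u)/2$ and $(1-u)/2$. Their means are $-g/(1+u)$ and $g/(1-u)$, where
$$g=\mathbb E[X\,\mathrm{sgn}(v\cdot X-s)]=c_1e+c_2v,\tag{8}$$
$$c_1=w_1w_2\Delta[\psi'(a)+\psi'(b)],\qquad c_2=2w_1\sigma_1T(a)+2w_2\sigma_2T(b)>0.$$
Since $v\cdot g=A-su>0$, we obtain
$$\mathcal L(v,s)=\Big(\frac g{\|g\|},\frac{\|g\|u}{1-u^2}\Big),\qquad\mathcal L(e,s)=\Big(e,\;s-\frac H{1-u^2}\Big).\tag{9}$$
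Let $B=\|g\|^2/(1-u^2)$ be the between-cluster variance. Moving the centers $(s\mp A)v$ to the cluster means, and then reassigning points, shows that
$$F\le B\le F\circ\mathcal L.\tag{10}$$
Both inequalities are strict unless $(v,s)$ is a fixed point.

### B. Proof of the First Point of Theorem 1

By Lemma 2, every optimal partition has $v=e$, $a>0$ and $H=0$. We claim that
$$v=e,\quad a>0,\quad H=0\quad\Longrightarrow\quad\partial_sH>0.\tag{11}$$

Consider such a point, and set
$$\lambda(x)=\frac{\psi(x)\psi'(x)}x,\quad\nu(x)=\frac{x\psi''(x)}{\psi'(x)},\quad\xi=\frac{A\psi'(a)}{\sigma_1a},\quad\eta=\frac{A\psi'(b)}{\sigma_2b}.$$
These quantities are positive, and are defined by continuity when $x=0$ or $b=0$. Write $\lambda_a=\lambda(a)$, $\lambda_b=\lambda(b)$, $p=\psi'(a)$ and $q=\psi'(|b|)$. Lemma 3 gives
$$\nu(x)\le\sqrt{1-\psi'(x)^2},\qquad\lambda(x)<0.64+0.36\,\psi'(x)^2<1.\tag{12}$$
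The equation $H=0$ and the definition of $A$ become
$$\sigma_1a(1-\xi)=\sigma_2b(1-\eta),\qquad\frac{\lambda_a}\xi+\frac{\lambda_b}\eta=2.\tag{13}$$
Moreover $\partial_sH=1-u^2-A\,\partial_su=1-Q/2$, where
$$Q=2u^2+\xi\nu(a)+\eta\nu(b).$$
We must show that $Q<2$.

**Case $b\ge0$.** The second equation in (13) forces $\min(\xi,\eta)<1$. The first then gives
$$\xi\le1,\qquad\eta<1.\tag{14}$$
As $u=(p-q)/2$ and $\sqrt{1-x}\le1-x/2$,
$$Q<\frac{p^2+q^2}2+\sqrt{1-p^2}+\sqrt{1-q^2}\le2.$$

**Case $b<0$.** Put $t=\sigma_2|b|/(\sigma_1a)$, $\rho=q/p$ and $P=p^2$. By $\Delta>0$ and (5), all three lie in $(0,1)$. From $u=p(1+\rho)/2$, $s=\sigma_1a(1+t)/2$ and $A=s/u$, we get
$$\xi=\frac{1+t}{1+\rho},\qquad\eta=\frac{\rho\,\xi}t,\qquad\frac{\lambda_a+t\lambda_b/\rho}{1+t}=\frac2{1+\rho}.\tag{15}$$

The left side of the last equation is a weighted mean of $\lambda_a$ and $\lambda_b/\rho$, and it exceeds $1>\lambda_a$. Hence $\lambda_b/\rho>\lambda_a$, and the mean is strictly increasing in the weight $t$. At weight $\rho$ it would be smaller than $2/(1+\rho)$, so $t>\rho$. Comparing also with weight $1$ gives
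$$\xi>1,\qquad2-\xi-\eta=\frac{(1-t)(t-\rho)}{t(1+\rho)}>0,\qquad\lambda_a+\frac{\lambda_b}\rho>\frac4{1+\rho}.\tag{16}$$

Insert $\lambda_a<1$ and $\lambda_b<0.64+0.36\rho^2$ into the last inequality. This yields
$$0<(1+\rho)(\rho+0.64+0.36\rho^2)-4\rho=(1-\rho)(0.64-1.72\rho-0.36\rho^2).$$
Thus $\rho<0.35$, and (12) gives
$$\lambda_a<0.64+0.36P,\qquad\lambda_b<0.64+0.045P.\tag{17}$$

Now consider
$$\mathcal K=\{(x,y)\in(0,\infty)^2:\lambda_a/x+\lambda_b/y<2\}.$$
This set is convex and is preserved by increasing either coordinate. By (17) it contains $(1,0.7)$ and $(1,1)$. It also contains
$$(\bar\xi,\bar\eta)=(1.6-0.12P,\;0.4+0.12P).$$
Indeed, (17) gives
$$\frac{\lambda_a}{\bar\xi}+\frac{\lambda_b}{\bar\eta}<\frac{5.44}{\bar\xi}+\frac{0.49}{\bar\eta}-2.625.$$
The right side is convex in $P$, equals $2$ at $P=0$, and is less than $1.994$ at $P=1$.

We draw two consequences. First, by (16), the point $\big(\frac2{1+\rho},\frac{2\rho}{1+\rho}\big)$ is outside $\mathcal K$. It lies on the line $x+y=2$ to the right of $(1,1)$, so it must lie beyond $(\bar\xi,\bar\eta)$. Hence $1+\rho<2/\bar\xi$ and $2u^2<2P/\bar\xi^2$.

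Second, with $\omega=\sqrt{1-P}$,
$$\omega\xi+\eta\le\max\{\omega+0.7,\;\omega\bar\xi+\bar\eta\}.$$
If $\xi\ge\bar\xi$, this follows from $\xi+\eta<2=\bar\xi+\bar\eta$. If $1<\xi<\bar\xi$, it follows because $(\xi,\eta)\notin\mathcal K$ lies below the segment joining $(1,0.7)$ and $(\bar\xi,\bar\eta)$.

Combining these with (12),
$$Q<\frac{2P}{\bar\xi^2}+\max\{\omega+0.7,\;\omega\bar\xi+\bar\eta\}.$$
With the first entry of the maximum, $\bar\xi^2>2$ bounds the right side by $1-\omega^2+\omega+0.7\le1.95$. With the second entry, the right side equals
$$2-\frac{P\,[\bar\xi^3-2(1+\omega)]}{\bar\xi^2(1+\omega)}.$$
This is less than $2$, because $\bar\xi^3\ge4.096-0.9216P>4-P\ge2(1+\omega)$. Claim (11) is proved.

**Uniqueness.** By (11), $H(e,\cdot)$ has exactly one zero $s^*$ in $(\mu_1,\infty)$ and is positive to its right. So $(e,s^*)$ is the unique optimal partition. At $s=0$ we have $a\ge b$, hence $u\ge0$ and $H\le0$. Therefore $s^*\ge0$.

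Suppose a fixed point has $a>0$ and $D>0$. Then $c_1>0$ by (5), so (8) forces $v=e$, and (9) forces $H=0$. The fixed point is thus $(e,s^*)$. This covers every fixed point that strictly separates the means.

**Convergence.** If $v\cdot e>0$ and $s\ge0$, then $a>0$ and $a\ge|b|$, so $u\ge0$ and $c_1>0$. By (8) and (9), the next iterate again has $s\ge0$, and $v\cdot e$ does not decrease.

By (10), $F$ does not decrease either, so the iterates from $(v,0)$ stay bounded. Every limit point satisfies $F\circ\mathcal L=F$ and is therefore fixed. It has $a>0$ and $D>0$, so it equals $(e,s^*)$. ∎

### C. Proof of the Second Point of Theorem 1

By (11) and the implicit function theorem, $s^*$ depends smoothly on the parameters.

**Varying $\sigma_1\le\sigma_2$.** In the general model with $v=e$, differentiation at fixed $s$ gives
$$\partial_{\sigma_1}H=\frac{2w_1f(a)}{\sigma_1}\,[aA-\sigma_1\tau(a)u].\tag{18}$$
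For Gaussian noise, any weights and $a>0$, we use (5) and $A\ge\sigma_1\psi(0)$ to get
$$u<\psi'(a)\le a\psi''(0)=a\psi(0)\le aA/\sigma_1.\tag{19}$$
Thus $\partial_{\sigma_1}H>0$. So $s^*$ strictly decreases with $\sigma_1$, and $ACC_2=\Phi((\mu_2-s^*)/\sigma_2)$ strictly increases.

**Varying $\sigma_1\ge\sigma_2$.** After exchanging the classes, it suffices to show that $s^*$ strictly increases with $\sigma_2$ when $\sigma_1\le\sigma_2$. We have
$$\partial_{\sigma_2}H=-\frac{\varphi(b)}{\sigma_2}(bA+\sigma_2u).$$
If $b>0$, this is negative because $u=s^*/A\ge0$. If $b\le0$, then $s^*>\sigma_2|b|$, and Lemma 2 gives $A<\sigma_2$. Hence $\sigma_2u=\sigma_2s^*/A>|b|A$, and the derivative is again negative.

**Varying $\gamma$ at fixed $\alpha$.** Scale so that $\sigma_1=1$. Then $2H=G(a,b,\gamma)$ with $a=\alpha+\gamma(\alpha-b)$. Regard this as a function $\widetilde G(b,\alpha,\gamma)$. At the optimum,
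$$\partial_b\widetilde G=-2\gamma\,\partial_sH<0,\qquad G_a:=\partial_aG=1-up-A\psi''(a).\tag{20}$$
Put $M=a-u\psi(a)$. The equation $G=0$ reads $M=\gamma(b+u\psi(b))$, so
$$\gamma\,\partial_\gamma\widetilde G=(a-\alpha)G_a-M.$$

By (19) and $\lambda(a)<1$, we have $M>0$ and $M-aG_a=\psi''(a)(aA-u)>0$. Since $s^*\ge0$, we have $a\ge\alpha\ge b$. It follows that
$$(a-\alpha)G_a\le\max(0,aG_a)<M.$$
Thus $\partial_\gamma\widetilde G<0$ and $db/d\gamma<0$. Finally, $da/d\gamma=\alpha-b-\gamma\,db/d\gamma>0$. ∎

### D. Proof of the Third Point of Theorem 1

Keep $\sigma_1=1$ and fix $\gamma$. Since $a\ge b$ at the optimum, both accuracies exceed $1-\varepsilon$ exactly when $b>z$.

Whenever $b\ge0$, we have $u\le p/2$. Then (12), (14) and (20) give
$$G_a=1-up-\xi\nu(a)\ge1-\frac{p^2}2-\sqrt{1-p^2}>0.$$
As $\partial_\alpha\widetilde G=(1+\gamma)G_a$, we get $db/d\alpha>0$ there. So $b(\alpha)$ takes the value $z$ at most once, and can only cross it upward.

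Next, $G(\gamma z,z,\gamma)\le0$, while $G(a,z,\gamma)\sim(1-\varepsilon)a$ as $a\to\infty$. Hence there is a root $a_\varepsilon\ge\gamma z$. Any positive root $a$ gives a zero of $H$ in $(\mu_1,\infty)$ for the model with $\alpha=(a+\gamma z)/(1+\gamma)$. That zero is the optimum, so $b(\alpha)=z$. This proves both the uniqueness of the root and (2). The threshold strictly increases with $\gamma$ because $b$ strictly decreases with $\gamma$.

For (3), write $a=a_\varepsilon$ and $x=a/\gamma$. Then $\alpha_\varepsilon(\gamma)=\frac\gamma{1+\gamma}(x+z)$, and
$$x-z=[\varepsilon-\Phi(-a)]\,[\psi(a)/\gamma+\psi(z)].$$
Lemma 1(i) gives $a\le\psi(a)\le a+2\Phi(-a)\psi(z)$. Using $a\ge\gamma z$ and $2\varepsilon<1$, we obtain
$$[\varepsilon-\Phi(-\gamma z)]\,(x+\psi(z))\le x-z<\varepsilon\,(x+\psi(z)).$$
For $y<1$, the inequality $x-z\ge y(x+\psi(z))$ is equivalent to $x+z\ge\Lambda(y)$. This gives (3). ∎

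### E. Proof of the Fourth Point of Theorem 1

Scale so that $\sigma_2=1$. Below, $c$ and $C$ denote positive constants depending only on $(\alpha,\gamma)$. Put $\zeta=\sqrt{(d+\log(1/\delta))/N}$, which we may assume is at most $c$. We work on the event of Lemma 4. Let $\mathrm{dist}$ denote the Euclidean distance from $(v,s)$ to $(e,s^*)$.

**Local contraction.** By (8), $\mathcal L$ keeps $v$ in any plane containing $e$ and $v$. In terms of $s$ and the signed angle $\vartheta$ from $e$ to $v$, it is a smooth map that does not depend on $d$.

By the symmetry $\vartheta\mapsto-\vartheta$, its Jacobian at $(0,s^*)$ is diagonal. The entries are $c_2/(c_1+c_2)$ and $1-\partial_sH/(1-u^2)$. Both lie in $(0,1)$, since $c_1,c_2>0$ and $0<\partial_sH<1-u^2$.

For bounded $s$, the cluster masses and $\|g\|$ are bounded below. By Lemma 4(i), the empirical step $\widehat{\mathcal L}$ is then within $C\zeta$ of $\mathcal L$. So there are $\kappa=\kappa(\alpha,\gamma)<1$ and a ball $\mathcal U$ of radius $c$ about $(e,s^*)$ on which
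$$\mathrm{dist}\circ\widehat{\mathcal L}\le\kappa\,\mathrm{dist}+C\zeta.\tag{21}$$
For small $\zeta$, $\widehat{\mathcal L}$ maps $\mathcal U$ into itself.

**The iteration.** The covariance of $X$ is $\frac12(\sigma_1^2+\sigma_2^2)I+\frac14\Delta^2ee^\top$, whose top eigenvalue has gap $\Delta^2/4$. By Lemma 4 and the Davis–Kahan theorem [18], the start is within $C\zeta$ of $(e,0)$.

By the first point, the population orbit of $(e,0)$ comes within half the radius of $\mathcal U$ of the optimum after $n_0(\alpha,\gamma)$ steps. By (8) and (9), $\mathcal L$ is $C$-Lipschitz for bounded $s$. So at step $n_0$ the empirical orbit is within $C\zeta$ of the population orbit, and lies in $\mathcal U$. Since $\zeta\ge N^{-1/2}$, (21) gives $\mathrm{dist}\le C\zeta$ from step $C\log N$ on.

**The empirical minimizer.** Its partition $(v,s)$ is fixed by $\widehat{\mathcal L}$ and maximizes the empirical between-cluster variance $\widehat B$. Hence $\widehat B(v,s)\ge B(e,s^*)-C\zeta\ge c$. If the smaller cluster has index set $I$ of size $\beta N$, Lemma 4 gives
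$$\widehat B(v,s)=\frac{\|N^{-1}\sum_{i\in I}(X_i-\bar X)\|^2}{\beta(1-\beta)}\le C\big(\zeta^2+\beta(1-\log\beta)\big).$$
Thus $\beta\ge c$. Lemma 4(i) now gives $|s|\le C$ and $B(v,s)\ge B(e,s^*)-C\zeta$.

The function $B$ is continuous in $(v\cdot e,s)$ and does not depend on $d$. By (10) and the first point, $(e,s^*)$ is its only maximizer. Compactness therefore places $(v,s)$ in $\mathcal U$ when $\zeta\le c$. Then (21) gives $\mathrm{dist}\le C\zeta/(1-\kappa)$.

In both cases (4) follows, because $\Phi(a)$ and $\Phi(b)$ are Lipschitz in $(v,s)$, and Lemma 4(i) compares them with the sample accuracies. ∎

### F. Proof of Theorem 2

By Lemma 2, the two partitions are $(e,s')$ and $(e,s'')$ with $s',s''>\mu_1$. Suppose that $\partial_{\sigma_1}H>0$ on $J\times[\sigma_1',\sigma_1'']$, for an interval $J$ containing both thresholds. Then $F_{\sigma_1'}-F_{\sigma_1''}$ has positive derivative on $J$.

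By optimality, this difference is at least as large at $s'$ as at $s''$, so $s'\ge s''$. Equality is impossible, since the derivative would vanish there. Hence $s'>s''>\mu_1$, which gives $ACC_2'<ACC_2''$ and $ACC_1'>ACC_1''$.

**First point.** By (18) and (19), we may take $J=(\mu_1,\infty)$.

**Second point.** Suppose an optimal partition had $b\le0$. Then
$$\sigma_1\psi(a)>\sigma_1a\ge\Delta\ge\sigma_2\psi(0),$$
so $A>\sigma_2\psi(0)$, contrary to Lemma 2. Both thresholds therefore lie in $J=(\mu_1,\mu_2)$.

On $J$ we have $u\le w_1\psi'(a)$. Lemma 1(iii) and $w_1/9\le w_2$ give
$$\sigma_1\tau(a)u<a\,w_1\sigma_1[\psi(a)+\psi(0)/9]\le aA.$$
So (18) is positive.

**Third point.** Here $\psi(x)=x+2^{-1/2}\exp(-\sqrt2x)$ for $x\ge0$. Hence $x-\psi(x)\psi'(x)\sim x^2/\sqrt2$ as $x\downarrow0$.

Fix $\sigma_1$ and let $w_2\to0$. Comparing the optimum with $a=0$ in (22) below gives $V(a)-V(0)=O(w_2)$. Thus $a\to0$, $b\to\Delta/\sigma_2$ and $A=\sigma_1\psi(a)+O(w_2)$. With $q_0=\psi'(\Delta/\sigma_2)<1$, the equation $H=0$ becomes
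$$\frac{\sigma_1a^2}{\sqrt2}(1+o(1))=w_2\Big(\Delta-\frac{q_0\sigma_1}{\sqrt2}+o(1)\Big).$$
Therefore
$$\frac{(s-\mu_1)^2}{w_2}\to\sqrt2\,\Delta\sigma_1-q_0\sigma_1^2.$$
When $\Delta\ge\sqrt2\sigma_2$, this limit is strictly increasing in $\sigma_1\in(0,\sigma_2]$. So $s'<s''$ for small $w_2$, which gives $ACC_2'>ACC_2''$. ∎

### G. Lemmas and Their Proofs

**Lemma 1.** *Let $r(x)=\mathbb E[Z-x\mid Z>x]$ and $p=\psi'(x)$.*

*(i) For $x\ge0$, $\psi(x)=x+(1-p)r(x)$ and $r(x)\le\psi(0)\le1$.*

*(ii) For $x>0$, $p\,\psi(x)<x$.*

*(iii) For $x>0$, $p\,\tau(x)<x[\psi(x)+\psi(0)/9]$.*

**Proof.** Let $h(x)=f(x)/\mathbb P(Z>x)$. By log-concavity, $1/h(x)=\int_0^\infty f(x+y)/f(x)\,dy$ is nonincreasing. Hence $r(x)=\int_0^\infty\exp(-\int_x^{x+y}h)\,dy$ is nonincreasing and at most $1/h(x)$. Also $r(0)=\mathbb E|Z|\le1$ and $\psi(x)=x+2\mathbb E(Z-x)_+$. This proves (i).

Put $y=xh(x)$ and $k=r(x)h(x)\le1$. Then
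$$p=1-\exp\Big(-\int_0^xh\Big)\le1-\exp(-y)\le\frac{2y}{2+y}<y.$$
Thus $p\,r(x)<x$, and $x-p\psi(x)=(1-p)(x-p\,r(x))>0$. This proves (ii).

Finally, $\tau=(x+r)/h$. Using $p-y\le k(p-y)$,
$$h\Big(\frac{p\tau}x-\psi\Big)=p-y+k\Big(\frac py-1+p\Big)\le k\Big(2p+\frac py-1-y\Big)\le k\,\frac{y-y^2}{2+y}<\frac k9.$$
The last step holds because $9y^2-8y+2>0$. Since $k/h=r\le\psi(0)$, (iii) follows. ∎

**Lemma 2.** *In the general model, every optimal partition has $v=e$, $a>0$ and $H=0$. If it has $b\le0$, then $A\le\sigma_2\psi(0)$.*

**Proof.** For fixed $v$, maximizing $F$ is the same as minimizing
$$\mathrm{Var}|v\cdot X-s|=w_1\sigma_1^2V(a)+w_2\sigma_2^2V(b)+w_1w_2[\sigma_2\psi(b)-\sigma_1\psi(a)]^2.\tag{22}$$
Here $V(x)=1+x^2-\psi(x)^2$, which is strictly increasing in $|x|$ by Lemma 1(ii).

Suppose $D>0$ and $y=-\sigma_1a>0$. Reflect the threshold about the projected seen mean. This replaces $a$ by $-a$, and $b=(D+y)/\sigma_2$ by $\tilde b=(D-y)/\sigma_2$. The first term of (22) is unchanged and the second strictly decreases.

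The third term does not increase, because $\psi(\tilde b)\le\psi(b)$ and
$$\sigma_2[\psi(b)+\psi(\tilde b)]\ge2\sigma_2\psi(y/\sigma_2)\ge2\sigma_1\psi(a).$$
Here we used that $\psi$ is even and convex, and that $\partial_\sigma[\sigma\psi(y/\sigma)]=2T(y/\sigma)>0$. So a maximizer with $D>0$ has $a\ge0$. If $D=0$, then $F$ is even in $s$, and we may again assume $a\ge0$.

Now increase $D$ at fixed $s$. This preserves $a\ge0$, and for $D>0$, (5) gives
$$\partial_DA=w_1w_2[\psi'(a)+\psi'(b)]>0.$$
A maximizer therefore has $D=\Delta$, that is, $v=e$. It has $H=0$ because $\partial_sF=-2H$. At $a=0$ we would have $b>0$ and $A\le\sigma_2\psi(b)$, so $H<0$ by (6) and Lemma 1(ii). Hence $a>0$.

By (7), the optimal centers are $(s\mp A)e$, and they must be the cluster means. So $A=\mathbb E[e\cdot X-s\mid e\cdot X>s]$, which is a weighted mean of $\sigma_1r(a)$ and $\sigma_2r(-b)$. If $b\le0$, both are at most $\sigma_2\psi(0)$ by Lemma 1(i). ∎

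**Lemma 3.** *For Gaussian noise and $p=\psi'(x)$,*
$$\nu(x)\le\sqrt{1-p^2},\qquad\lambda(x)\le\frac2\pi+\Big(1-\frac2\pi\Big)p^2.$$
*In particular (12) holds, since $2/\pi<0.64$ and $p^2<1$.*

**Proof.** By symmetry and continuity, take $x>0$. A centered disc has at least the Gaussian measure of a square of the same area. This gives Pólya's inequality $p^2\le1-\exp(-2x^2/\pi)$ [17]. By Jensen's inequality,
$$\frac1{\nu(x)}=\frac1x\int_0^x\exp\Big(\frac{x^2-y^2}2\Big)dy\ge\exp(x^2/3).$$
Hence $\nu(x)\le\exp(-x^2/\pi)\le\sqrt{1-p^2}$.

Since $\lambda=p^2+p\psi''/x$, the second claim says that $E(x)=\frac2\pi(1-p^2)-p\psi''/x$ is nonnegative. We have $E(0+)=E(\infty)=0$ and
$$E'=p\psi''\Big[\frac{p-x\psi''}{px^2}-\Big(\frac4\pi-1\Big)\Big],\qquad\frac{p-x\psi''}{px^2}=\frac{\int_0^1y^2\exp(-x^2y^2/2)\,dy}{\int_0^1\exp(-x^2y^2/2)\,dy}.$$
The last ratio decreases from $1/3$ to $0$, since its derivative in $x^2/2$ is minus a variance. As $0<4/\pi-1<1/3$, $E$ first increases and then decreases. So $E\ge0$. ∎

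**Lemma 4.** *In the setting of Section V-E, the following hold together with probability at least $1-\delta$.*

*(i) For $j=1,2$ and every $S$ that is a halfspace or $\mathbb R^d$, the sample averages of $\mathbf 1\{X\in S,Y=j\}$ and $X\mathbf 1\{X\in S\}$ are within $C\zeta$ of their expectations.*

*(ii) Every index set $I$ of size $\beta N\ge1$ satisfies $\|N^{-1}\sum_{i\in I}X_i\|^2\le C\beta\big(\zeta^2+\beta(1-\log\beta)\big)$.*

*(iii) The sample covariance is within $C\zeta$ of the covariance of $X$ in operator norm.*

**Proof.** Every unit projection of $X$ is centered and sub-Gaussian with constant $C$. Statement (iii) is the standard covariance bound for such vectors. The scalar part of (i) is the uniform deviation bound for a class of VC dimension $O(d)$. Both are in [18].

For the vector part of (i), fix a unit vector $y$. Put $U_i=y\cdot X_i$ and $R^2=\sum_iU_i^2$. With independent random signs $\chi_i$, let
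$$W=\sup_S\Big|\sum_i\chi_iU_i\mathbf 1\{X_i\in S\}\Big|.$$
Under any probability measure, indicators of halfspaces have $L^2$ covering number at most $(2/x)^{Cd}$ at radius $x\in(0,1)$ [18]. Apply this to the weights $U_i^2/R^2$. Dudley's inequality gives $\mathbb E_\chi W\le C\sqrt d\,R$. The bounded differences inequality then gives
$$\mathbb E_\chi\exp(2\zeta W)\le\exp(Cd+C\zeta^2R^2).$$

For $\zeta\le c$, the right side has expectation at most $\exp(CN\zeta^2)$. By symmetrization and Markov's inequality, the uniform deviation in direction $y$ exceeds $C_1\zeta$ with probability at most $\exp(-(C_1-C)N\zeta^2)$. Taking $C_1$ large, a union bound over a $\frac12$-net of at most $5^d$ directions proves (i).

For (ii), a fixed $I$ of size $n$ satisfies $\|\sum_{i\in I}X_i\|^2\le Cn(d+x)$ with probability at least $1-\exp(-x)$, by the same net. Take
$$x=\log(4/\delta)+2n\big(1+\log(N/n)\big),$$
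and sum over all $I$ using $\log\binom Nn\le n(1+\log(N/n))$. ∎

## VI. Conclusion

In the two-Gaussian model of [1], variance imbalance lowers the novel-class accuracy of K-Means at every separation and every imbalance rate. The separation needed for a prescribed accuracy is given exactly by (2), and a sample size linear in the dimension suffices to observe both facts.

At the population optimum, the monotonicity also holds for unequal class sizes and, under the conditions of Theorem 2, for log-concave classes. We have not determined the best bound on the seen-class share, or how the constant in (4) depends on $\alpha$ and $\gamma$.
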